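\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\flo}{\ensuremath{\mathcal{FL}_0}\xspace}
\newcommand{\flbot}{\ensuremath{\mathcal{FL}_\bot}\xspace}
\newcommand{\names}{\mathbf{N}}
\newcommand{\roles}{\mathbf{R}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\xrightarrow{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A short proof that unification in the description logic \flbot
is in ExpTime}
\author{Claude}
\date{Autonomous unpublished manuscript}

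\begin{document}
\maketitle

\begin{abstract}
The description logic \flbot has conjunction, value restrictions, top and
bottom. We give a short, self-contained proof of the theorem of Morawska and
Marzec that unifiability of \flbot-concepts, without a background TBox, can be
decided in exponential time. The algorithm is a type elimination on the
subconcepts of the input and needs no normalization. When it succeeds, an
explicit formula yields a unifier of at most exponential role depth.
\end{abstract}

\section{Introduction}

Description logics describe the notions of an application domain by concepts,
which are built from concept names and role names. In a large ontology the same
notion may be described twice in different terms. Baader and
Narendran~\cite{BN01} introduced unification of concepts to detect this: some
concept names are declared to be variables, and one asks for definitions of
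them under which two given concepts become equivalent. For instance,
\[
\mathsf{Woman}\sqcap\forall\mathsf{child}.\bot
\qquad\text{and}\qquad
\mathsf{Female}\sqcap\mathsf{ChildlessPerson}
\]
are unified by $\mathsf{Woman}:=\mathsf{Human}\sqcap\mathsf{Female}$ and
$\mathsf{ChildlessPerson}:=\mathsf{Human}\sqcap\forall\mathsf{child}.\bot$.
These concepts belong to \flbot, whose constructors are $\sqcap$, $\forall r$,
$\top$ and $\bot$. Its fragment without $\bot$ is called \flo.

Unification in \flo is ExpTime-complete, with an upper bound obtained through
language equations and tree automata~\cite{BN01}. Baader and K\"usters extended
this result to the logics that allow regular expressions over roles, first
without and then with $\bot$~\cite{BK01,BK02}. The case of \flbot remained
open. Here a solution has to be a finite conjunction, although a single
conjunct $\forall r.\bot$ has infinitely many consequences. Baader and
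Fern\'andez Gil~\cite{BF22} decided restricted versions of the problem and
proved that the unrestricted one is ExpTime-hard. Morawska and Kost~\cite{MK25}
reduced it to unification in \flo modulo a special TBox, without obtaining a
decision procedure.

The ExpTime upper bound is due to Morawska and Marzec~\cite{MM25}, and theirs
is the only earlier proof known to us. Building on~\cite{BM12}, they split the
problem by constants, normalize it with a nondeterministic rule system, and
compute pairs of sets of variables called shortcuts. A unifier is then built in
stages along two interacting relations on shortcuts, so that each conjunct is
created only after the $\bot$-conjuncts on which it depends.

We prove the same upper bound with a different algorithm. Like that
of~\cite{MM25}, it works with pairs of sets and deletes candidates until
nothing changes. However, it runs directly on the input, treats $\bot$ and all
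constants together, and has one deletion rule. The staged construction of a
unifier is replaced by a single union, formula~\eqref{eq:union}, and the main
step of the proof is the short verification of this formula in
Lemma~\ref{lemma:gluing}.

The proof uses no external results, but several of its ingredients are known.
The translation of concepts into languages and the closure of solutions under
union come from~\cite{BN01,BK01,BK02}. Labelling words by sets of
subexpressions is a standard method for language equations~\cite{BO13}, and
type elimination goes back to Pratt~\cite{Pratt79}. Our merging relation is a
nondeterministic form of the classical test for definite automata~\cite{PRS63}.
A related bounded-memory condition, expressed by de Bruijn graphs, arises in
unification for the temporal logic of ``next''~\cite{vG24}. Restarting when two
computations meet, as we do in Lemma~\ref{lemma:gluing}, was suggested by the
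breakpoint construction~\cite{MH84}.

Sections~\ref{section:logic} and~\ref{section:problem} define the logic and the
problem. Section~\ref{section:overview} states the theorem and outlines the
algorithm, which is given in Sections~\ref{section:types}
and~\ref{section:main}. Sections~\ref{section:termination},
\ref{section:soundness} and~\ref{section:completeness} establish its running
time, soundness and completeness, and Section~\ref{section:conclusions}
concludes.

\section{The description logic \texorpdfstring{\flbot}{FL-bottom}}
\label{section:logic}

Let $\names$ and $\roles$ be disjoint sets of concept names and role names.
\emph{Concepts} are built from $\top$, $\bot$ and the names $A\in\names$ by
conjunction $C\sqcap D$ and value restriction $\forall r.C$, where
$r\in\roles$. An interpretation $\cI$ consists of a non-empty set $\Delta$,
sets $A^\cI\subseteq\Delta$ and relations $r^\cI\subseteq\Delta\times\Delta$.
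It extends to concepts by $\top^\cI=\Delta$, $\bot^\cI=\emptyset$,
$(C\sqcap D)^\cI=C^\cI\cap D^\cI$ and
\[
(\forall r.C)^\cI=\{d\in\Delta\mid e\in C^\cI\text{ whenever }(d,e)\in r^\cI\}.
\]
We write $C\sqsubseteq D$ if $C^\cI\subseteq D^\cI$ for all $\cI$. The
\emph{role depth} of a concept is the nesting depth of its value restrictions.

We describe concepts by words over $\Omega=\roles\cup\names$. The empty word is
$\eps$, and $u\le w$ means that $u$ is a prefix of $w$, possibly $w$ itself.
A \emph{code} is a word in $\roles^*\cup\roles^*\names$. Prefixes and suffixes
of codes are codes. Each code $w$ stands for a concept $P_w$, called a
\emph{particle}: for $v=r_1\cdots r_m\in\roles^*$ and $A\in\names$,
\[
P_v=\forall r_1.\cdots\forall r_m.\bot,\qquad
P_{vA}=\forall r_1.\cdots\forall r_m.A.
\]
Define a finite set of codes $W(C)$ by
\begin{gather*}
W(\top)=\emptyset,\qquad W(\bot)=\{\eps\},\qquad W(A)=\{A\},\\
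W(C\sqcap D)=W(C)\cup W(D),\qquad W(\forall r.C)=rW(C).
\end{gather*}
Value restrictions distribute over conjunctions, including the empty
conjunction $\top$. Hence $C$ is equivalent to the conjunction of the $P_w$
with $w\in W(C)$. Let $L(C)=W(C)\Omega^*$ be the set of words with a prefix in
$W(C)$. Then
\begin{equation}\label{eq:languages}
\begin{gathered}
L(\top)=\emptyset,\qquad L(\bot)=\Omega^*,\qquad L(A)=A\Omega^*,\\
L(C\sqcap D)=L(C)\cup L(D),\qquad L(\forall r.C)=rL(C).
\end{gathered}
\end{equation}
In this notation, the usual characterization of subsumption
(see~\cite{BK02,MM25}) reads as follows.

\begin{lemma}[Characterization of subsumption]\label{lemma:subsumption}
$C\sqsubseteq D$ iff $W(D)\subseteq L(C)$ iff $L(D)\subseteq L(C)$.
\end{lemma}

\begin{proof}
The second equivalence holds because $L(C)\Omega^*=L(C)$. If $x\le w$ are
codes, then $x=w$ or $x\in\roles^*$, and in both cases $P_x\sqsubseteq P_w$.
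Thus $W(D)\subseteq L(C)$ implies $C\sqsubseteq D$.

Suppose now that $w\in W(D)\setminus L(C)$. Define $\cI$ by
\[
\Delta=\{u\in\roles^*\mid u\le w\},\qquad
r^\cI=\{(u,ur)\mid ur\in\Delta\},\qquad
A^\cI=\{u\in\Delta\mid uA\ne w\}.
\]
For every code $x$ we have $\eps\notin P_x^\cI$ iff $x\le w$. No member of
$W(C)$ is a prefix of $w$, whereas $w\in W(D)$. So
$\eps\in C^\cI\setminus D^\cI$.
\end{proof}

\section{Unification problem}\label{section:problem}

The concept names are divided into \emph{constants} and \emph{variables}. A
\emph{substitution} $\gamma$ assigns a concept to each variable, and
$\gamma(C)$ is the result of replacing the variables in $C$ by their values.
It is \emph{ground} if its values contain no variables.

\medskip\noindent
\textbf{Input:} A finite set $\Gamma$ of \emph{goal subsumptions}
$E\sqsubseteq^? F$, where $E$ and $F$ are arbitrary \flbot-concepts.

\noindent
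\textbf{Question:} Does $\Gamma$ have a \emph{unifier}, that is, a substitution
$\gamma$ with $\gamma(E)\sqsubseteq\gamma(F)$ for all $E\sqsubseteq^? F$ in
$\Gamma$?
\medskip

An equivalence is expressed by two goal subsumptions. The numbers of variables,
constants and role names are not restricted.

From now on $\Gamma$ is fixed. Let $\Sub$ be the set of all subconcepts of the
concepts in $\Gamma$, including these concepts themselves, and let $n=|\Sub|$.
Let $\Sigma\subseteq\Omega$ be the set of role names and constants that occur
in $\Gamma$. Note that $|\Sigma|\le n\le|\Gamma|$, where $|\Gamma|$ is the
length of the input.

\section{Overview of the algorithm}\label{section:overview}

Our aim is the following theorem. It is the result of~\cite{MM25}, with
explicit bounds, and it follows from Theorems~\ref{theorem:termination},
\ref{theorem:soundness} and~\ref{theorem:completeness} below.

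\begin{theorem}\label{theorem:main}
Whether an \flbot-unification problem $\Gamma$ with $n$ subconcepts has a
unifier can be decided in deterministic time $2^{O(n)}\cdot|\Gamma|^{O(1)}$.
If it has one, then a ground unifier whose values have role depth at most
$2\cdot4^n$ can be recovered from the computation.
\end{theorem}

A unifier $\gamma$ labels each word $w\in\Sigma^*$ with a \emph{type}, the set
of all $C\in\Sub$ with $w\in L(\gamma(C))$. By~\eqref{eq:languages}, the types
of $w$ and $aw$ are related by a local transition rule. Since $\gamma$ assigns
finite concepts, the words $u$ and $uv$ have the same type once $u$ is long
enough. So if we start from the types of $\eps$ and of $v$ and keep prepending
the same letters to both words, the two types eventually \emph{merge}.

The algorithm tries every candidate for the type of $\eps$ and repeatedly
deletes the types that cannot be merged with it. The types of a unifier survive
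these deletions. Conversely, if any types survive, the witnesses for their
merging can be combined into a unifier, because types and transitions are
closed under union.

\section{Types}\label{section:types}

\begin{definition}[Type]
A \emph{type} is a set $S\subseteq\Sub$ such that
\begin{itemize}
\item[(T1)] $\top\notin S$, and $\bot\in S$ if $\bot\in\Sub$;
\item[(T2)] for all $C\sqcap D\in\Sub$: $C\sqcap D\in S$ iff $C\in S$ or
$D\in S$;
\item[(T3)] for all $E\sqsubseteq^? F$ in $\Gamma$: if $F\in S$, then $E\in S$.
\end{itemize}
A type is \emph{initial} if none of its members is a constant or a value
restriction.
\end{definition}

The ``or'' in (T2) reflects the fact that $L$ turns conjunction into union.

\begin{definition}[Transition]\label{definition:transition}
For types $S,S'$ and $a\in\Sigma$, we write $S\step{a}S'$ if
\begin{itemize}
\item for all constants $A\in\Sub$: $A\in S'$ iff $a=A$;
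\item for all $\forall r.C\in\Sub$: $\forall r.C\in S'$ iff $a=r$ and $C\in S$.
\end{itemize}
We then call $S'$ an \emph{$a$-successor} of $S$, and $S$ an
\emph{$a$-predecessor} of $S'$.
\end{definition}

\begin{lemma}[Closure under union]\label{lemma:union}
The union of a non-empty family of types is a type. If $S_j\step{a}S'_j$ for
all $j$ in a non-empty set $J$, then
$\bigcup_{j\in J}S_j\step{a}\bigcup_{j\in J}S'_j$.
\end{lemma}

\begin{proof}
For fixed $a$, each condition in the two definitions either prescribes the
truth value of one membership, or is an implication or equivalence between
disjunctions of memberships. Such conditions are preserved by non-empty unions.
\end{proof}

\section{Eliminating types}\label{section:main}

\begin{definition}[Merging]\label{definition:merging}
For a set $\cT$ of types, define relations
${\sim_i^\cT}\subseteq\cT\times\cT$ as follows. For $S,T\in\cT$,
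\begin{itemize}
\item $S\sim_0^\cT T$ iff $S=T$;
\item $S\sim_{i+1}^\cT T$ iff for every $a\in\Sigma$ there are $S',T'\in\cT$
with $S\step{a}S'$, $T\step{a}T'$ and $S'\sim_i^\cT T'$.
\end{itemize}
\end{definition}

Let $k=4^n$. This bounds the number of pairs of types.
Algorithm~\ref{algorithm:main} is the whole decision procedure.

\begin{algorithm}[H]
\caption{Deciding unifiability of $\Gamma$}\label{algorithm:main}
\begin{algorithmic}[1]
\For{each initial type $S_0$}
  \State $\cT\gets\{T\mid T\text{ is a type and }S_0\subseteq T\}$
  \Repeat
    \State $\cT\gets\{T\in\cT\mid S_0\sim_k^\cT T\}$\label{line:delete}
  \Until{$\cT$ does not change}
  \If{$\cT\ne\emptyset$}
    \State \Return success
  \EndIf
\EndFor
\State \Return failure
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $\Gamma$ require that the variable $X$ be equivalent to
$A\sqcap\forall r.X$, where $A$ is a constant. The only initial type is
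$\emptyset$, and every other type contains $X$. The only $r$-successor of
$\emptyset$ is $\emptyset$, while the $r$-successors of the other types contain
$\forall r.X$. So $\emptyset$ cannot be merged with a non-empty type, and the
first round deletes all non-empty types. Now $\emptyset$ has no $A$-successor
left, and the second round deletes it too. The algorithm fails, as it should:
the equivalence calls for the infinite conjunction
$A\sqcap\forall r.A\sqcap\forall r.\forall r.A\sqcap\cdots$.
\end{example}

\section{Termination and complexity}\label{section:termination}

\begin{theorem}\label{theorem:termination}
Algorithm~\ref{algorithm:main} terminates in time
$2^{O(n)}\cdot|\Gamma|^{O(1)}$.
\end{theorem}

\begin{proof}
There are at most $2^n$ types. Hence there are at most $2^n$ choices of $S_0$,
and line~\ref{line:delete} is executed at most $2^n+1$ times for each. One
execution computes $\sim_1^\cT,\dots,\sim_k^\cT$ in turn, where $k=4^n$. Each
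relation is obtained from the preceding one by inspecting at most $n\cdot16^n$
tuples $(S,T,a,S',T')$. The conditions on types and transitions can be checked
in time polynomial in $|\Gamma|$.
\end{proof}

\section{Soundness}\label{section:soundness}

\begin{theorem}\label{theorem:soundness}
If Algorithm~\ref{algorithm:main} returns success, then $\Gamma$ has a ground
unifier whose values have role depth at most $2k$.
\end{theorem}

Let $S_0$ and $\cT$ be the values at the moment of success. Thus
$\cT\ne\emptyset$, and every $T\in\cT$ satisfies $S_0\subseteq T$ and
$S_0\sim_k^\cT T$. Write $\Sigma^{\le k}$ for the set of words over $\Sigma$ of
length at most $k$. For each $T\in\cT$ there are maps
$p_T,q_T\colon\Sigma^{\le k}\to\cT$ with
\begin{align}
&p_T(\eps)=S_0\quad\text{and}\quad q_T(\eps)=T,\label{eq:start}\\
&p_T(u)\step{a}p_T(au)\quad\text{and}\quad q_T(u)\step{a}q_T(au)
  &&\text{if }|u|<k\text{ and }a\in\Sigma,\label{eq:step}\\
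&p_T(u)=q_T(u)&&\text{if }|u|=k.\label{eq:meet}
\end{align}
Indeed, Definition~\ref{definition:merging} lets us choose their values by
induction on $|u|$ while maintaining $p_T(u)\sim_{k-|u|}^\cT q_T(u)$.

We follow a map $p$ along a word $v$ and then, from the type reached, a map $q$
along a word $u$. That is, for $T\in\cT$ and $u,v\in\Sigma^{\le k}$ we put
\[
t_T(u,v)=q_{p_T(v)}(u).
\]
By~\eqref{eq:start}, $t_T(\eps,v)=p_T(v)$ and $t_T(\eps,\eps)=S_0$. For
$w\in\Sigma^*$ let
\begin{equation}\label{eq:union}
\cS(w)=\{t_T(u,v)\mid T\in\cT,\ u,v\in\Sigma^{\le k},\ uv\le w\},
\qquad
\tau(w)=\bigcup\cS(w).
\end{equation}
We have $S_0\in\cS(w)\subseteq\cT$, so $\tau(w)$ is a type by
Lemma~\ref{lemma:union}. Moreover, $\tau(\eps)=S_0$.

\begin{lemma}\label{lemma:gluing}
$\tau(w)\step{a}\tau(aw)$ for all $w\in\Sigma^*$ and $a\in\Sigma$.
\end{lemma}

\begin{proof}
(a) \emph{Every $S\in\cS(w)$ has an $a$-successor in $\cS(aw)$.}
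Write $S=t_T(u,v)$ with $uv\le w$. If $|u|<k$, then
$S\step{a}t_T(au,v)\in\cS(aw)$ by~\eqref{eq:step}. If $|u|=k$, let $U=p_T(v)$.
By~\eqref{eq:meet},
\[
S=q_U(u)=p_U(u)=t_U(\eps,u).
\]
Since $u\le w$ and $|\eps|<k$, the first case applies to this new
representation of $S$.

(b) \emph{Every $S'\in\cS(aw)$ other than $S_0$ has an $a$-predecessor in
$\cS(w)$.}
Write $S'=t_T(u,v)$ with $uv\le aw$. As $S'\ne S_0$, the word $uv$ is non-empty
and so begins with $a$. If $u=au'$, take $t_T(u',v)$. Otherwise $u=\eps$,
$v=av'$ and $S'=p_T(av')$, and we take $t_T(\eps,v')=p_T(v')$. In both cases
the chosen type lies in $\cS(w)$ and is an $a$-predecessor of $S'$
by~\eqref{eq:step}.

Now apply Lemma~\ref{lemma:union} to the family of all transitions
$S\step{a}S'$ with $S\in\cS(w)$ and $S'\in\cS(aw)$. By (a), this family is
non-empty and the union of its sources is $\tau(w)$. By (b), its targets are
all members of $\cS(aw)$ except possibly $S_0$. Every target contains $S_0$ as
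a subset, so the union of the targets is $\tau(aw)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:soundness}]
For a variable $X$, let $\gamma(X)$ be the conjunction of the finite set of
particles
\[
\{P_{uv}\mid u,v\in\Sigma^{\le k},\ uv\text{ is a code, and }
X\in t_T(u,v)\text{ for some }T\in\cT\}.
\]
These particles have role depth at most $2k$, and $\gamma$ is ground because
$\Sigma$ contains no variables. We show by induction on $C\in\Sub$ that, for
all codes $w\in\Sigma^*$,
\begin{equation}\label{eq:truth}
w\in L(\gamma(C))\quad\text{iff}\quad C\in\tau(w).
\end{equation}
\begin{itemize}
\item Let $C$ be a variable. Since prefixes of codes are codes, both sides say
that $C\in t_T(u,v)$ for some $T\in\cT$ and $u,v\in\Sigma^{\le k}$ with
$uv\le w$.
\item For $\top$, $\bot$ and conjunctions, use~\eqref{eq:languages}, (T1), (T2)
and the induction hypothesis.
\item Let $C$ be a constant $A$ or a value restriction $\forall r.D$. If
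$w=\eps$, both sides are false, because $\tau(\eps)$ is initial. Otherwise
$w=aw'$ for a code $w'$, and $\tau(w')\step{a}\tau(w)$ by
Lemma~\ref{lemma:gluing}. For $C=A$, both sides say that $a=A$. For
$C=\forall r.D$, the left side says that $a=r$ and $w'\in L(\gamma(D))$, and
the right side that $a=r$ and $D\in\tau(w')$. These agree by the induction
hypothesis.
\end{itemize}

Finally, let $E\sqsubseteq^? F$ be in $\Gamma$ and let $w\in W(\gamma(F))$.
Then $w$ is a code over $\Sigma$, so $F\in\tau(w)$ by~\eqref{eq:truth}. Hence
$E\in\tau(w)$ by (T3), and $w\in L(\gamma(E))$ by~\eqref{eq:truth} again.
Lemma~\ref{lemma:subsumption} gives $\gamma(E)\sqsubseteq\gamma(F)$.
\end{proof}

\section{Completeness}\label{section:completeness}

\begin{theorem}\label{theorem:completeness}
If $\Gamma$ has a unifier, then Algorithm~\ref{algorithm:main} returns success.
\end{theorem}

\begin{proof}
Let $\gamma$ be any unifier. It need not be ground and may use symbols that do
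not occur in $\Gamma$. For $w\in\Sigma^*$ put
\[
\sigma(w)=\{C\in\Sub\mid w\in L(\gamma(C))\}.
\]
By~\eqref{eq:languages} and Lemma~\ref{lemma:subsumption}, every $\sigma(w)$ is
a type. By~\eqref{eq:languages}, the type $S_0=\sigma(\eps)$ is initial, and
$\sigma(w)\step{a}\sigma(aw)$ for all $a\in\Sigma$. Let
$\cG=\{\sigma(w)\mid w\in\Sigma^*\}$. Choose $d\ge k$ such that all words in
the finitely many finite sets $W(\gamma(C))$, $C\in\Sub$, have length at most
$d$. From $L(\gamma(C))=W(\gamma(C))\Omega^*$ we get, for all
$u,v\in\Sigma^*$,
\[
S_0\subseteq\sigma(v),
\qquad\text{and}\qquad
\sigma(u)=\sigma(uv)\ \text{ if }|u|\ge d.
\]

It follows by induction on $i$ that $\sigma(u)\sim_i^\cG\sigma(uv)$ whenever
$|u|+i\ge d$. The case $i=0$ is the equality above, and the induction step uses
the $a$-successors $\sigma(au)$ and $\sigma(auv)$. Taking $u=\eps$, we obtain
$S_0\sim_d^\cG T$ for all $T\in\cG$.

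Next we replace $d$ by $k$. Every type in $\cG$ has an $a$-successor in $\cG$
for every $a\in\Sigma$, so ${\sim_0^\cG}\subseteq{\sim_1^\cG}$. Each relation
$\sim_{i+1}^\cG$ arises from $\sim_i^\cG$ by the same monotone operation. The
sequence of these relations therefore increases until two consecutive terms are
equal, and is constant afterwards. As there are at most $k$ pairs of types, it
is constant from index $k$ on. Thus $S_0\sim_k^\cG T$ for all $T\in\cG$.

Unless it has succeeded earlier, the algorithm considers this $S_0$ and starts
with $\cT\supseteq\cG$. By Definition~\ref{definition:merging},
$\cG\subseteq\cT$ implies ${\sim_k^\cG}\subseteq{\sim_k^\cT}$, so
line~\ref{line:delete} never deletes a member of $\cG$. Since
$\cG\ne\emptyset$, the algorithm returns success.
\end{proof}

\section{Conclusions}\label{section:conclusions}

We have shown that unification in \flbot is decided in exponential time by a
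type elimination with one rule. Baader and Fern\'andez Gil proved that deciding
unifiability in \flbot is ExpTime-hard~\cite[Theorem~1]{BF22}, so the problem
is ExpTime-complete. The time bound concerns the decision. The unifier of
Theorem~\ref{theorem:soundness}, written out in full, may have doubly
exponentially many particles.

The construction of that unifier rests on two facts: types and transitions are
closed under union, and the type of the empty word is contained in the type of
every other word. Both fail in the presence of negation, so the argument does
not extend to Boolean description logics such as $\mathcal{ALC}$.

\end{document}
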